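\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}
\newtheorem{remark}[definition]{Remark:}
}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\im}{\operatorname{im}}
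\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the rigidity of the control flow on a bounded control set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a smooth control-affine system can be recovered from its control flow, given up to a topological conjugacy that preserves the control functions. For a $C^\infty$-generic system with at least two inputs on a compact manifold, every control set with nonempty interior is of one of two kinds. Either it is uniformly hyperbolic and its flow is conjugate to the shift, or it is rigid: every conjugacy onto its flow, from a bounded control set with nonempty interior of a strongly accessible system, is given on interior trajectories by a smooth submersion of the state spaces. For these generic systems, structural stability of a control set is equivalent to uniform hyperbolicity. Rigidity holds for any number of inputs, under an explicit rank condition, if the interior of the bounded control set contains hyperbolic periodic trajectories of different indices. We also show that the subgroup hypothesis in the conjugacy theorem of Ayala and Da Silva for linear systems on Lie groups is necessary.
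\end{abstract}

\section{Introduction}

Consider smooth vector fields $X_0,\ldots,X_m$ on a manifold $M$ of dimension $n\geq1$, and the control system
\begin{flalign*}
&&\dot x(t)=X_0(x(t))+\sum_{j=1}^m u_j(t)X_j(x(t)),\qquad u\in\UC. &&\hspace{-1cm}(\Sigma)
\end{flalign*}
Here $m\geq1$, and $\UC$ is the set of measurable functions from $\R$ to a fixed compact convex set $\Omega\subset\R^m$ with $0\in\inner\Omega$. With the weak$^*$ topology, $\UC$ is compact and metrizable. The solutions $\phi_{t,u}(x)$ and the shift $\theta_tu=u(\cdot+t)$ define the control flow $\Phi_t(u,x)=(\theta_tu,\phi_{t,u}(x))$. A bounded control set $\CC$ has the compact invariant lift
\[
L(\CC)=\{(u,x)\in\UC\times M:\ \phi_{t,u}(x)\in\overline{\CC}\ \mbox{ for all }t\in\R\}.
\]
The theory of Colonius and Kliemann \cite{CK} studies control sets through the topological dynamics of such lifts. In this paper a {\bf conjugacy} between two lifts is a homeomorphism of the form $H(u,x)=(u,h(u,x))$ that intertwines the control flows. The map $h$ is only continuous, and it may depend on the whole past and future of $u$.

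Such conjugacies can erase much of the system. Baratchart, Chyba and Pomet \cite{BCP} used them to linearize near a hyperbolic equilibrium. Kawan \cite{Ka} proved, under accessibility assumptions, that the flow over an isolated uniformly hyperbolic chain control set is conjugate to the shift, which is the control flow of a system on a point. Ayala and Da Silva \cite{AD} allowed central directions. For a linear system on a Lie group $G$ with a bounded control set containing the identity in its interior, they identified the lift with $\UC\times G^0$, where $G^0$ is the central subgroup. When the product $G^+G^-$ of the unstable and stable subgroups is a subgroup, they showed that the flow is conjugate to that of a control system on $G^0$. These results suggest a general reduction principle, in which the control flow forgets the hyperbolic directions and retains a smaller system.

We show that generic systems behave differently: their control flow forgets the whole state or none of it. Let $M$ be compact and $m\geq2$. Our main result, Theorem \ref{main}, gives a $C^\infty$-residual set of systems for which every control set $\CC$ with nonempty interior satisfies exactly one of the following alternatives.
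\begin{itemize}
\item $\CC$ is uniformly hyperbolic, and its control flow is conjugate to the shift.
\item $\CC$ is rigid. That is, let $\CC'$ be a bounded control set with nonempty interior of a strongly accessible system, in any dimension. Then every conjugacy $L(\CC')\to L(\CC)$ has the form $(u,x')\mapsto(u,p(x'))$ on trajectories in $\inner\CC'$, where $p$ is a smooth submersion relating the vector fields. If both systems are generic, $p$ is a diffeomorphism between the interiors.
\end{itemize}
The second alternative occurs exactly when $\inner\CC$ contains hyperbolic periodic trajectories with different unstable dimensions. That such trajectories force rigidity is proved for every $m\geq1$ and on any manifold, under an explicit rank condition. As a consequence, for generic systems with $m\geq2$ on a compact manifold, a control set is structurally stable if and only if it is uniformly hyperbolic. We also prove that the subgroup hypothesis of \cite{AD} is necessary for a reduction to any system on a compact manifold.

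The equivalence results of Krener \cite{Kr} and of Baratchart and Pomet \cite{BP} concern maps between finite dimensional spaces. Here the main task is to show that $h$ is a function of the state at all. For diffeomorphisms, periodic points of different indices are a classical obstruction to stability \cite{AbS}, and $C^1$ stability implies hyperbolicity \cite{Ma}. We borrow from that theory Franks' idea of changing derivatives along a fixed orbit \cite{Fr}. We make most of these changes with the control, which is why the argument works in the $C^\infty$ topology. The continuity of hyperbolic control sets under perturbation goes back to Colonius and Du \cite{CD}.

Section 2 fixes the terminology, introduces the controls used in our perturbations, and proves some auxiliary results. Section 3 contains the main theorem and its consequences.

\subsection*{Notations}
Manifolds have no boundary, vector fields are $C^\infty$, and solutions are assumed to exist for all times. Bounded means relatively compact. Systems that are compared have the same set $\Omega$, and primes mark the objects of a second system $\Sigma'$, whose state space may be a point. For $c\in\R^m$ we put $X^c=X_0+\sum c_jX_j$. Norms refer to a fixed Riemannian metric, and $\sigma_1\geq\cdots\geq\sigma_n$ denote singular values. On a compact manifold, a property is generic if it holds on a residual set of tuples $(X_0,\ldots,X_m)$ in the $C^\infty$ topology.

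\section{Preliminaries}

\subsection{Control sets and control flows}

A {\bf word} is a measurable map $w:[0,T]\to\Omega$, of length $|w|=T$. It defines a diffeomorphism $\phi_w$ of $M$, and it {\bf steers} $x$ to $\phi_w(x)$. This diffeomorphism and its derivatives depend continuously on $w$ in the weak$^*$ topology. We write $vw$ for $v$ followed by $w$, and $w^\infty\in\UC$ for the periodic extension of $w$. If $|w|>0$ and $\phi_w(x)=x$, then $w$ is a {\bf loop} at $x$, with {\bf monodromy} $(d\phi_w)_x$. The loop is {\bf hyperbolic} if the monodromy has no eigenvalue of modulus one. Its {\bf index} is the number of eigenvalues of modulus greater than one, counted with multiplicity.

Let $\ff$ be the ideal generated by $\xi_1,\ldots,\xi_m$ in the free Lie algebra on $\xi_0,\ldots,\xi_m$. The substitution $\xi_j\mapsto X_j$ associates a vector field $X_a$ with each $a\in\ff$.

\begin{definition}
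The system $\Sigma$ is {\bf strongly accessible} if $\{X_a(x):a\in\ff\}=T_xM$ for all $x\in M$. It is {\bf interpolating} if any prescribed finite jets of vector fields at finitely many distinct points are the jets of some $X_a$, $a\in\ff$.
\end{definition}

A {\bf control set} is a maximal controlled invariant set in which every point can be steered arbitrarily close to every other. {\em From now on all control sets are bounded and have nonempty interior.} For a strongly accessible system, $\inner\CC$ is dense in $\CC$, any two points of $\inner\CC$ are joined by a trajectory, and every such trajectory stays in $\inner\CC$ (see \cite[Chapter 3]{CK}). In particular $L(\CC)$ projects onto $\overline\CC$. We denote by $L^\circ(\CC)$ the set of pairs whose complete trajectory lies in $\inner\CC$.

Let $\Psi_t(u,x)=(d\phi_{t,u})_x$ be the linearized flow. A compact invariant subset of $\UC\times M$ is {\bf uniformly hyperbolic} if over it the tangent spaces split continuously into two $\Psi$-invariant subbundles, one contracted and the other expanded at a uniform exponential rate. A control set is uniformly hyperbolic if its lift is. We use the following criteria, the first a direct consequence of \cite[Theorem A]{BG} and the second due to Sacker and Sell \cite{SS}. Inequalities involving $\sigma_0$ or $\sigma_{n+1}$ are to be omitted.

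\begin{theorem}\label{criteria}
Let $K\subset\UC\times M$ be compact and invariant.
\begin{enumerate}
\item If there are $c,\delta>0$ with $\sigma_\kappa(\Psi_t)\geq c\,\rme^{\delta t}$ and $\sigma_{\kappa+1}(\Psi_t)\leq c^{-1}\rme^{-\delta t}$ on $K$ for all $t\geq0$, then $K$ is uniformly hyperbolic with unstable dimension $\kappa$.
\item If $\Psi$ has no nonzero orbit over $K$ that is bounded on $\R$, then every minimal subset of $K$ is uniformly hyperbolic. If moreover all minimal subsets have the same unstable dimension, then $K$ is uniformly hyperbolic.
\end{enumerate}
\end{theorem}

\subsection{Rich controls}

We need controls along which every trajectory is regular. Smooth controls of this kind are provided by Coron \cite{Co}. For our purposes an elementary discontinuous class is more convenient.

\begin{definition}
A word $w$ of positive length is {\bf rich} if it takes values in a compact subset of $\inner\Omega$ and, on every subinterval, the only continuous functions $a_0,\ldots,a_m$ with $a_0+\sum w_ja_j=0$ almost everywhere are $a_0=\cdots=a_m=0$.
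\end{definition}

To obtain one, split $[0,T]$ into $m+1$ sets, each having positive measure in every subinterval, and assign to them $m+1$ affinely independent values, as small as we like. Richness is preserved by restriction, by concatenation, and by the addition of a piecewise continuous function, as long as the values stay in a compact subset of $\inner\Omega$. Hence every word of positive length is a weak$^*$ limit of rich words, and the controls $w^\infty$ with $w$ rich are dense in $\UC$.

\begin{lemma}\label{regular}
Let $w$ be rich, and suppose that $\{X_a(x):a\in\ff\}=T_xM$. Then there are continuous functions $v_1,\ldots,v_n$ such that $\tau\mapsto\phi_{w+\sum\tau_iv_i}(x)$ is a local diffeomorphism at $0\in\R^n$.
\end{lemma}

\begin{proof}
Otherwise there is a nonzero adjoint solution $\lambda(t)$ along the trajectory such that the functions $h_a(t)=\langle\lambda(t),X_a(x(t))\rangle$ vanish identically for $a=\xi_1,\ldots,\xi_m$. For every $a\in\ff$,
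\begin{equation}\label{adjoint}
\dot h_a=h_{[\xi_0,a]}+\sum_{j=1}^mw_jh_{[\xi_j,a]}.
\end{equation}
By richness, $h_a\equiv0$ implies $h_{[\xi_j,a]}\equiv0$ for $j=0,\ldots,m$. Thus $h_a\equiv0$ for all $a\in\ff$, and $\lambda(0)=0$, a contradiction.
\end{proof}

The lemma applies to products of systems, and to the lift of a system to the manifold of invertible $k$-jets of maps $(\R^n,0)\to M$. The tangent space of that manifold at a jet with target $x$ is the space of $k$-jets of vector fields at $x$. Consequently, {\em if $\Sigma$ is interpolating, the $k$-jets of $\phi_w$ at finitely many distinct points can be given arbitrary nearby values by a uniformly small perturbation of the rich word $w$}. The perturbed word is still rich, and only the spanning of the jets in question is needed. By the inverse function theorem, this remains possible, with uniform bounds, when the points and the vector fields are slightly moved. We refer to all these operations as {\bf correcting} $w$.

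\begin{lemma}\label{loops}
Let $\CC$ be a control set of a strongly accessible system.
\begin{enumerate}
\item If rich words steer a point of $\overline\CC$ to $x$, and $x$ to a point of $\overline\CC$, then $x\in\inner\CC$.
\item Any two points of $\inner\CC$ are joined by a rich word.
\item Let $(u,x)\in L^\circ(\CC)$, $x_0\in\inner\CC$ and $T>0$. There is a rich loop $au_-u_+b$ at $x_0$ such that $au_-$ steers $x_0$ to $x$, and $u_-,u_+$ are arbitrarily weak$^*$ close to $u|_{[-T,0]}$, $u|_{[0,T]}$. In particular $(u,x)$ is a limit of pairs $(w^\infty,x)$ with $w$ a rich loop at $x$.
\item Suppose that all rich loops at points of $\overline\CC$ are hyperbolic. Then the number of fixed points of $\phi_w$ in $\overline\CC$ is finite, positive, and the same for all rich $w$. These points can be continued along every path of rich words on which $\phi_w$ varies continuously in the $C^1$ topology.
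\end{enumerate}
\end{lemma}

\begin{proof}
1. After correcting the two words, $x$ lies on a trajectory between points of $\inner\CC$.

2. Given $x,y\in\inner\CC$, take a rich word $r$ so short that $\phi_r^{-1}(y)\in\inner\CC$. Steer $x$ to this point, approximate the word used by a rich one, and correct $r$.

3. By item 2, choose rich words $a$ from $x_0$ to $\phi_{-T,u}(x)$ and $b$ from $\phi_{T,u}(x)$ to $x_0$. Approximate the two pieces of $u$ by rich words and correct $a$ and $b$. For the last assertion take $w=u_+bau_-$ and let $T\to\infty$.

4. The fixed points in the compact set $\overline\CC$ are nondegenerate, and they lie in $\inner\CC$ by item 1. Over a path of rich words they therefore form a finite covering. Two rich words $v,w$ are joined by a path of subwords of $vw$, so the number is constant. It is positive by item 2.
\end{proof}

\subsection{Some results}

We first show that the interpolation property is generic. The corresponding fact for values at finitely many points appears in \cite{AgS}.

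\begin{proposition}\label{generic}
On a compact manifold, connected or not, a generic system is interpolating.
\end{proposition}

\begin{proof}
Generically $X_0,\ldots,X_m$ have no common zero. For distinct points $x_1,\ldots,x_r$ there is then $c\in\mathbb Q^m$ with $X^c(x_i)\neq0$ for all $i$. Fix $r,k,c$, and let $d$ be the dimension of the space of $k$-jets of vector fields at $r$ points. Consider the $N$ vectors of this space given by
\[
(\ad X^c)^{l(k+1)}X_1,\qquad 0\leq l<N.
\]
In charts where $X^c=\partial_1$, their entries are pairwise different partial derivatives of the components of $X_1$. They therefore depend submersively on a sufficiently high multijet of $(X^c,X_1)$. The condition that $N\geq d$ vectors fail to span $\R^d$ has codimension $N-d+1$. If this exceeds $rn$, the multijet transversality theorem shows that generically it holds at no such $r$-tuple. There are countably many choices of $(r,k,c)$.
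\end{proof}

The next lemma is a version of the classical recognition of points by subalgebras of vector fields, which goes back to \cite{SP}.

\begin{lemma}\label{algebra}
Let $\Sigma$ be interpolating and let $\fs\subset\ff$ be a subalgebra of finite codimension. For every $x\in M$, the space $\{X_a(x):a\in\fs\}$ is either $T_xM$ or zero. It is zero for only finitely many $x$.
\end{lemma}

\begin{proof}
Let $d$ be the codimension of $\fs$. The codimension of its image in the $k$-jets at $x$ is nondecreasing in $k$ and at most $d$, so it takes the same value for some $k$ and $k+1$. Then every $(k+1)$-jet with zero $k$-jet comes from $\fs$. Suppose that $Y=X_a$, $a\in\fs$, does not vanish at $x$, and take coordinates $y$ centered at $x$ with $Y=\partial_1$. For each $i$, some field $V$ coming from $\fs$ has the $(k+1)$-jet of $y_1^{k+1}\partial_i$. Since $(\ad Y)^{k+1}V(x)=(k+1)!\,\partial_i$, the first assertion follows. If the space is zero at $r$ points, then $\fs$ lies in the kernel of a surjection $\ff\to\R^{rn}$, so $rn\leq d$.
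\end{proof}

The remaining results of this section are needed only for uniform hyperbolicity. A {\bf Goh covector} along a trajectory is a nonzero adjoint solution that annihilates $X_j$ and $[X_i,X_j]$ for $1\leq i,j\leq m$ at all times. A control is {\bf regular}, for a given initial point, if the endpoint map on $L^\infty([0,T],\R^m)$ is a submersion at it. In the next two statements, controls are arbitrary bounded measurable functions.

\begin{lemma}\label{goh}
If the trajectory of a control $u$ has no Goh covector, then $u$ is an $L^\infty$ limit of regular controls with the same endpoint.
\end{lemma}

\begin{proof}
Let $E$ be the endpoint map, and assume that $u$ is not regular. We use two results from \cite[Chapter 20]{AS}. First, if $\lambda\neq0$ annihilates $\im dE$ and $\lambda\, d^2E$ has finite negative index on $\ker dE$, then $\lambda$ is the final value of a Goh covector. Second, if this index is at least the corank of $dE$ for all such $\lambda$, then the quadratic map $\ker dE\to\operatorname{coker}dE$ induced by $d^2E$ has a regular zero. In our situation it follows that
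\[
(y,z)\mapsto dE\,z+\tfrac12d^2E(y,y),\qquad y\in\ker dE,\ z\in L^\infty,
\]
has a regular zero. This map is the local $C^1$ limit of $\varepsilon^{-2}\big(E(u+\varepsilon y+\varepsilon^2z)-E(u)\big)$ as $\varepsilon\to0$. The latter map therefore has a regular zero nearby for small $\varepsilon$.
\end{proof}

For the system itself, the generic absence of Goh covectors along nontrivial trajectories is due to Chitour, Jean and Tr\'elat \cite{CJT}. We need it for the lift to the frame bundle $FM$, that is, to invertible $1$-jets.

\begin{proposition}\label{nogoh}
Let $M$ be compact and $m\geq2$. For a generic system:
\begin{enumerate}
\item the lift to $FM$ has no Goh covector over a nonconstant trajectory in $M$;
\item the system on $M$ has no Goh covector along a constant trajectory with constant control.
\end{enumerate}
\end{proposition}

\begin{proof}
1. A covector of $FM$ over $x$ is a linear functional on the $1$-jets of vector fields at $x$. If $n=1$, the $1$-jets of $X_1,X_2$ generically span outside a countable set, which proves the claim. If $n\geq2$, the condition that $X_0(x),\ldots,X_m(x)$ span at most a line has codimension $m(n-1)\geq n$, so generically it holds at countably many points only. Along a nonconstant trajectory there is then a set $S$ of times, of positive measure, at which $\dot x\neq0$ and these vectors span at least a plane. Suppose that $\lambda(t)$ is a Goh covector. It solves $\dot\lambda=\vec h_0+\sum u_j\vec h_j$, where the $\vec h_j$ are the Hamiltonian lifts to $T^*FM$.

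We first reduce to a smooth control. Say that a smooth function $f$ on $T^*FM$ vanishes on $S'$ if $f(\lambda(t))=0$ for almost all $t\in S'$. In that case
\begin{equation}\label{vanish}
\vec h_0f+\sum_j u_j\vec h_jf=0\quad\mbox{almost everywhere on }S'.
\end{equation}
Choose $S'\subset S$ of positive measure and functions $f_1,\ldots,f_r$ vanishing on $S'$ whose rows $(\vec h_1f_i,\ldots,\vec h_mf_i)$ are independent along $S'$, with $r\geq0$ as large as possible. Let $t_1\in S'$ be a density point at which the differential equation holds, together with (\ref{vanish}) for all $f_i$. There is a smooth $\R^m$-valued function $\alpha$ with $\alpha(\lambda(t_1))=u(t_1)$ such that $Z=\vec h_0+\sum\alpha_j\vec h_j$ annihilates all $f_i$ near $\lambda(t_1)$. Shrink $S'$ around $t_1$, so that $Zf_i=0$ and $X^\alpha(x)\neq0$ along it.

If $f$ vanishes on $S'$, then by maximality its row is almost everywhere a combination of the rows of the $f_i$. These rows annihilate $u-\alpha$, so (\ref{vanish}) shows that $Zf$ vanishes on $S'$. Iterating, we find $t_0\in S'$ such that all Goh conditions hold to infinite order along the integral curve of $Z$ through $\lambda=\lambda(t_0)$. This curve is an adjoint solution for a smooth control. Let $c$ be the value of that control at $t_0$, and put $x=x(t_0)$, $b=X^c(x)\neq0$ and $b_j=X_j(x)$. After relabeling, $b$ and $b_1$ are independent.

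Write $h_j=h_{\xi_j}$ and $h_{12}=h_{[\xi_1,\xi_2]}$. For $l=1,\ldots,N$ we have obtained the $m+1$ equations of level $l$,
\[
h_1^{(l)}(t_0)=\cdots=h_m^{(l)}(t_0)=h_{12}^{(l-1)}(t_0)=0.
\]
By (\ref{adjoint}), they are polynomial, in a chart, in $\lambda$, in the $(N-1)$-jet of the control and in the $(N+1)$-jet of the system at $x$. Up to shorter brackets, their left sides are $\lambda\big((\ad X^c)^lX_j\big)$ and $\lambda\big((\ad X^c)^{l-1}[X_1,X_2]\big)$.

Fix $\lambda$ and the jet of the control. Let $d\in\{0,1\}$ be the largest degree such that $\lambda$ is nonzero on homogeneous polynomial fields of degree $d$ centered at $x$. Vary each $X_j$, $j\geq1$, by a homogeneous field $V_j$ of degree $l+d$, and vary $X_0$ so that $X^c$ is unchanged. The equations of level less than $l$ are not affected. Those of level $l$ have the derivatives
\[
\lambda(\partial_b^lV_j),\quad 1\leq j\leq m,\qquad\mbox{and}\qquad\lambda\big(\partial_b^{l-1}(\partial_{b_1}V_2-\partial_{b_2}V_1)\big).
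\]
These $m+1$ functionals are independent, because $b,b_1$ are independent and a derivative in a nonzero direction maps homogeneous polynomials onto those of one degree less. The equations thus have rank $(m+1)N$ with respect to the jet of the system. The control jet and $\lambda$ contribute $mN+n+n^2$ parameters. Hence the jet of the system lies in a semialgebraic set of codimension at least $N-n-n^2$. For large $N$ this exceeds $n$, and generically it does not happen.

2. Suppose that $X^c(x)=0$ and put $A=(dX^c)_x$. A Goh covector forces all $X_j(x)$ and $[X_i,X_j](x)$ into a proper $A$-invariant subspace. Generically the fields have no common zero, so we may assume $X_1(x)\neq0$. For fixed $c$, the data $X^c(x)$, $A$, $X_1(x),\ldots,X_m(x)$, $[X_1,X_2](x)$ then depend submersively on the $1$-jet of the system. Matrices with a marked invariant subspace of dimension $d$ form a manifold of dimension $n^2$. So the condition that $m+1$ vectors lie in a proper invariant subspace has codimension at least $m+1$. Letting $c$ vary, we obtain codimension at least $n+(m+1)-m>n$.
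\end{proof}

\begin{lemma}\label{matrices}
Given $n$ and $r,R>0$, there is $c>0$ with the following properties. Call an invertible $n\times n$ matrix $\Psi$ {\bf $\kappa$-closable} if there is $B_0$ with $\|B_0\|\leq R$ such that $B\Psi$ is hyperbolic of index $\kappa$ whenever $\|B-B_0\|\leq r$.
\begin{enumerate}
\item If $\Psi$ is $\kappa$-closable, then $\sigma_\kappa(\Psi)\geq c$ and $\sigma_{\kappa+1}(\Psi)\leq c^{-1}$.
\item Let $\Psi_1,\Psi_2$ be $\kappa$-closable and $\|B_0\|\leq R$. If $\det(I-B\Psi_2B'\Psi_1)\neq0$ whenever $\|B-B_0\|\leq r$ and $\|B'-I\|\leq r$, then $|\Psi_1^{-1}v|+|\Psi_2v|\geq c|v|$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants implicit in $\lesssim$ depend only on $n,r,R$. Put $\nu_j(\Psi)=\sigma_1\cdots\sigma_j=\|\Lambda^j\Psi\|$ and $\nu(\Psi)=\det(I+\Psi^*\Psi)^{1/2}$. Then $\nu$ is comparable to $\max_{0\leq j\leq n}\nu_j$. We will use that a bound for a polynomial of bounded degree on one of the given balls yields a comparable bound for all its coefficients.

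1. For $B$ in the ball, every product of eigenvalues of $B\Psi$ is bounded in modulus by the product of the $\kappa$ largest. Hence $|\tr\Lambda^j(B\Psi)|\lesssim\nu_\kappa(\Psi)$ there, and so also for $\|B\|\leq1$. Let $\Psi=USV^*$ be a singular value decomposition and let $\Pi_j$ be the projection onto the first $j$ coordinates. Taking $B=V\Pi_jU^*$ gives $\nu_j(\Psi)\lesssim\nu_\kappa(\Psi)$ for all $j$. The cases $j=\kappa\pm1$ give the assertion.

2. The polynomial $P(B,B')=\det(I-B\Psi_2B'\Psi_1)$ is affine in each matrix entry. On a cube centered at $(B_0,I)$ and inscribed in the given balls, it has constant sign, its maximum modulus is attained at a vertex, and its central value is the mean of its values at the vertices. Its coefficients are therefore $\lesssim|P(B_0,I)|\lesssim\nu(\Psi_2\Psi_1)$. Its homogeneous part of degree $2\kappa$ is $\pm\tr\Lambda^\kappa(B\Psi_2B'\Psi_1)$. Write $\Psi_i=U_iS_iV_i^*$ and take $B'=V_2U_1^*$, $B=V_1\Pi_\kappa U_2^*$. With the proof of item 1, this gives
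\[
\nu(\Psi_1)\nu(\Psi_2)\lesssim\nu_\kappa(\Psi_1)\nu_\kappa(\Psi_2)\lesssim\nu(\Psi_2\Psi_1).
\]
Put $Q_1=(I+\Psi_1\Psi_1^*)^{-1}$, $Q_2=(I+\Psi_2^*\Psi_2)^{-1}$ and
\[
Q=Q_1(I+\Psi_1\Psi_1^*\Psi_2^*\Psi_2)Q_2=Q_1+(I-2Q_1)(I-Q_2).
\]
The last inequality says that $1\lesssim\det Q$, and $\|Q\|\leq2$. Hence
\[
|v|\lesssim|Qv|\leq|Q_1v|+|(I-Q_2)v|\leq|\Psi_1^{-1}v|+|\Psi_2v|,
\]
where we used $\|Q_1\Psi_1\|\leq1$ and $\|Q_2\Psi_2^*\|\leq1$.
\end{proof}

\section{The main result and its consequences}

We say that a control set $\CC$ has {\bf constant index} if all rich loops at points of $\overline\CC$ are hyperbolic and have the same index.

\begin{definition}
A control set $\CC$ of $\Sigma$ is {\bf rigid} if the following holds for every control set $\CC'$ of a strongly accessible system $\Sigma'$ and every conjugacy $H:L(\CC')\to L(\CC)$. There is a smooth surjective submersion $p:\inner\CC'\to\inner\CC$ such that
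\[
dp\,X_j'=X_j\circ p\ \ (0\leq j\leq m)\qquad\mbox{and}\qquad H(u,x')=(u,p(x'))\ \mbox{ on }L^\circ(\CC').
\]
\end{definition}

\subsection{The main result}

In this subsection $\Sigma$ is interpolating and $\CC$ is one of its control sets.

Let $w$ be a rich loop at $x\in\inner\CC$, with monodromy $A$. We call $(w^\infty,x)$ a {\bf fold} if $\ker(A-I)$ is a line $\R v$ and $d^2\phi_w(v,v)\notin\im(A-I)$. This condition does not depend on the chart, so the set of folds is invariant under the control flow. A fold is a periodic trajectory that can be destroyed by a small change of the control, and a conjugacy must respect this.

\begin{lemma}\label{folds}
If $\CC$ does not have constant index, then at every $x_0\in\inner\CC$ there are two hyperbolic rich loops of different indices. Moreover, folds are dense in $L^\circ(\CC)$.
\end{lemma}

\begin{proof}
We use a standard consequence of the cone criterion. If $A$ is hyperbolic and the invertible matrix $B$ sends its unstable space to a complement of its stable space, then $BA^k$ is hyperbolic with the index of $A$ for all large $k$. This condition on $B$ is open and dense.

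A nonhyperbolic rich loop can be corrected so that its monodromy is multiplied by $\rme^{\pm\varepsilon}$. Hence in any case there are two hyperbolic rich loops of different indices at points of $\inner\CC$. If $v$ is one of them, based at $x$, take rich words $a$ from $x_0$ to $x$ and $b$ from $x$ to $x_0$. After correcting the differential of $\phi_b$, the loop $av^kb$ is hyperbolic with the index of $v$ for large $k$. This proves the first assertion.

Let $A_0,A_1$ be the two monodromies at $x_0$. Running each loop twice, we may assume that $A_i=\rme^{Z_i}$ with $Z_i$ real. There is an integer $l$ such that $\rme^{sZ_i}$ is the monodromy of a rich loop at $x_0$ for every real $s\geq l$. Indeed, it is the $\lfloor s\rfloor$-th power of $\rme^{sZ_i/\lfloor s\rfloor}$, which is close to $A_i$.

Let $(u,x)\in L^\circ(\CC)$, and let $w=au_-u_+b$ be a loop as in Lemma \ref{loops}.3, with monodromy $B$. For $s,t\geq l$, the matrix $\rme^{tZ_1}\rme^{sZ_0}B$ is the monodromy of a rich loop that begins with $w$. After a correction of $w$, this matrix has the index of $A_0$ at $(s,t)=(k,l)$ and that of $A_1$ at $(s,t)=(l,k)$, for large integers $k$. By connectedness it is nonhyperbolic for some $(s,t)$.

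Correct the resulting loop so that one eigenvalue is a root of unity, and pass to a power that has the eigenvalue $1$. A correction of the $2$-jet now produces a fold. Its word begins with a word uniformly close to $w$. The point of its orbit at time $|au_-|$ is then a fold, and it is as close to $(u,x)$ as we wish.
\end{proof}

\begin{proposition}\label{rigid}
If $\CC$ does not have constant index, then it is rigid. If the second system $\Sigma'$ is also interpolating, the map $p$ is a diffeomorphism.
\end{proposition}

\begin{proof}
Let $H(u,x')=(u,h(u,x'))$ be a conjugacy. For $x'\in M'$, the subalgebra $\fs(x')=\{a\in\ff:X'_a(x')=0\}$ has finite codimension. By Lemma \ref{algebra}, the set
\[
F(x')=\{x\in M:\ X_a(x)=0\mbox{ for all }a\in\fs(x')\}
\]
is finite, and $x\notin F(x')$ if and only if the vectors $(X_a'(x'),X_a(x))$, $a\in\ff$, span $T_{x'}M'\times T_xM$. In particular, the relation $x\in F(x')$ is closed.

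{\em Step 1: $h(u,x')\in F(x')$ on $L^\circ(\CC')$.} Let $(w^\infty,x)=H(w^\infty,x')$ be a fold. Then $w$ is also a loop at $x'$, and $x'\in\inner\CC'$ by Lemma \ref{loops}.1. Suppose that $x\notin F(x')$. Take a chart centered at $x$, and put $\eta=d^2\phi_w(v,v)$, with $A$ and $v$ as in the definition of a fold. Lemma \ref{regular}, applied to the product of the two systems, gives a smooth family of words $w_\varepsilon$ with $w_0=w$ and
\[
\phi'_{w_\varepsilon}(x')=x',\qquad\phi_{w_\varepsilon}(0)=\varepsilon\eta.
\]
Then $(w_\varepsilon^\infty,x')\in L(\CC')$, and $y=h(w_\varepsilon^\infty,x')$ is a fixed point of $\phi_{w_\varepsilon}$ that tends to $0$ with $\varepsilon$. For $\varepsilon>0$ it satisfies
\[
0=\varepsilon\eta+(A-I)y+\tfrac12d^2\phi_w(y,y)+O(\varepsilon|y|+|y|^3).
\]
Writing $y=\tau v+y^\perp$, we get $|y^\perp|=O(\varepsilon+\tau^2)$. Modulo $\im(A-I)$ the equation becomes $0=\varepsilon+\tau^2/2+o(\varepsilon+\tau^2)$, which is impossible. Hence $x\in F(x')$.

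By Lemma \ref{loops}, each point of $L^\circ(\CC')$ is a limit of periodic points given by rich loops, and $H$ maps these into $L^\circ(\CC)$. By Lemma \ref{folds} and the continuity of $H^{-1}$, it is therefore a limit of preimages of folds. This proves Step 1.

{\em Step 2: $h$ does not depend on the control.} Let $a,b$ be loops at $x'\in\inner\CC'$. Then $x_a=h(a^\infty,x')$ is fixed by $\phi_a$, and $x_b=h(b^\infty,x')$ is fixed by $\phi_b$. Let $u$ equal $a^\infty$ in negative time and $b^\infty$ in positive time, and put $x=h(u,x')$. The points
\[
\phi_b^k(x)=h(\theta_{k|b|}u,x'),\qquad k\geq0,
\]
belong to the finite set $F(x')$ and converge to $x_b$. So $\phi_b^k(x)=x_b=\phi_b^k(x_b)$ for large $k$, and $x=x_b$. In negative time the same argument gives $x=x_a$. Call the common value $p(x')$. By Lemma \ref{loops}.3, $h(u,x')=p(x')$ on all of $L^\circ(\CC')$.

{\em Step 3: $p$ is a smooth submersion.} Every trajectory segment in $\inner\CC'$ extends to a loop. Hence $p(\phi'_w(x'))=\phi_w(p(x'))$ whenever $x'$ and $\phi'_w(x')$ lie in $\inner\CC'$. Take a rich loop at $x'$. By Lemma \ref{regular}, each $y'$ near $x'$ is reached from $x'$ by a word $w(y')$ depending smoothly on $y'$. Thus $p(y')=\phi_{w(y')}(p(x'))$ is smooth. Using short constant controls we get $dp\,X_j'=X_j\circ p$. The same holds for all brackets, so $p$ is a submersion. The interior points of either control set are exactly the points of its closure that carry a rich loop, and $H$ and $H^{-1}$ preserve periodic points. Therefore $p(\inner\CC')=\inner\CC$.

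Finally, $dp$ maps the monodromy at the preimage of a fold onto the monodromy at the fold, so the former has the eigenvalue $1$. Thus $\CC'$ does not have constant index. If $\Sigma'$ is interpolating, we can apply the above to $H^{-1}$ and obtain a smooth inverse of $p$.
\end{proof}

We turn to control sets of constant index.

\begin{proposition}\label{unique}
If $\CC$ has constant index, then for every rich word $w$ the control $w^\infty$ has exactly one complete trajectory in $\overline\CC$. The same holds for a residual set of controls in $\UC$.
\end{proposition}

\begin{proof}
Put $f=\phi_w$ and $\Lambda=\{x:(w^\infty,x)\in L(\CC)\}$. This is a compact $f$-invariant subset of $\inner\CC$. It contains the set $P$ of fixed points of $f$ in $\overline\CC$. By Lemma \ref{loops}.4, every rich word has exactly $N=\#P$ fixed points in $\overline\CC$.

Suppose that an orbit in $\Lambda$ has a forward or backward limit point $y\notin P$. There are points $y_1$ and $y_2=f^k(y_1)$, $k\geq1$, arbitrarily close to $y$. Correct $w$ to a word $\tilde w$ that fixes each point of $P$ and steers $y_2$ to $f(y_1)$. Then $\tilde ww^{k-1}$ has $N+1$ fixed points in $\inner\CC$, which is impossible. Hence every orbit in $\Lambda$ converges to a point of $P$ in each time direction.

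Suppose that $z\in\Lambda\setminus P$, with $f^k(z)\to q_\pm$ as $k\to\pm\infty$. The points $z_i=f^i(z)$, $0\leq i\leq N$, are distinct. Since $q_+$ and $q_-$ have the same index, there is a rich word $b$ from $q_+$ to $q_-$ such that $\phi_b(W^u(q_+))$ and $W^s(q_-)$ have complementary tangent spaces at $q_-$. Apply the inclination lemma to small discs transverse to $W^s(q_+)$ at $f(z_i)$ and to $W^u(q_-)$ at $z_i$. For large $k$, it gives points $y_i$ arbitrarily close to $f(z_i)$ such that $y_i'=f^k\phi_bf^k(y_i)$ is arbitrarily close to $z_i$. Correct $w$ to a word $\tilde w$ that steers every $y_i'$ to $y_i$. Then $w^kbw^k\tilde w$ has $N+1$ fixed points in $\inner\CC$. This contradiction shows that $\Lambda=P$.

Suppose that $q_1\neq q_2$ belong to $P$, and take disjoint open neighborhoods of the points of $P$. Since $\Lambda=P$, there is $k$ such that a point lies in their union whenever its $w^\infty$-trajectory stays in $\overline\CC$ for $|t|\leq k|w|$. Choose rich words $a$ from $q_1$ to $q_2$ and $b$ from $q_2$ to $q_1$. For $s\in[0,1]$, let $a_s,b_s$ be their initial parts of lengths $s|a|$, $s|b|$, and put
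\[
c_s=w^ka_sw^{2k}b_sw^k.
\]
Continue the fixed point $q_1$ of $c_1$ to fixed points $x_s$ of $c_s$. Both $x_s$ and $x'_s=\phi_{w^ka_sw^k}(x_s)$ remain in the union of the neighborhoods. So $x_0$ lies in the neighborhood of $q_1$, and $x'_0$ in that of $q_2$. But $c_0=w^{4k}$, so $x_0\in\Lambda=P$ and $x_0'=x_0$. Hence $N=1$.

The projection $L(\CC)\to\UC$ has closed dense image and is therefore onto. The diameter of its fibers is upper semicontinuous and vanishes on a dense set. Hence it vanishes on a residual set.
\end{proof}

\begin{proposition}\label{hyperbolic}
Let $M$ be compact and $m\geq2$. There is a residual set $\RC$ of interpolating systems such that, if $\Sigma\in\RC$ and $\CC$ has constant index, then $\CC$ is uniformly hyperbolic and the projection $L(\CC)\to\UC$ is a homeomorphism.
\end{proposition}

\begin{proof}
{\em Step 1: the set $\RC$.} We work in the open set of systems for which the fields $X_a$ span the $1$-jets at every point. For $O$ in a countable base of $M$, let $\mathcal N_O$ be the set of those systems that have two hyperbolic rich loops of different indices at a common point of $O$. It is open, because loops can be corrected. Let $\RC$ consist of the interpolating systems that satisfy the conclusions of Proposition \ref{nogoh} and lie on the boundary of no $\mathcal N_O$. This set is residual.

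Let $\Sigma\in\RC$, let $\CC$ have constant index $\kappa$, and fix $x_0\in O\subset\inner\CC$. Some open neighborhood $\mathcal V$ of $\Sigma$ is disjoint from $\mathcal N_O$ and consists of systems with a hyperbolic rich loop of index $\kappa$ at $x_0$. We claim:
\begin{itemize}
\item[(a)] For every system in $\mathcal V$, each loop at $x_0$ that contains a rich subword is hyperbolic of index $\kappa$.
\end{itemize}
Otherwise, correcting that subword makes the loop hyperbolic of another index. Approximating its other parts by rich words and correcting again, we find that the system belongs to $\mathcal N_O$.

{\em Step 2: larger control ranges.} Replacing $\Omega$ by $\rho\Omega$ amounts to multiplying $X_1,\ldots,X_m$ by $\rho$. Fix $1<\rho_1<\rho_2$ for which the resulting systems lie in $\mathcal V$, and let $\CC_1,\CC_2$ be their control sets containing $\CC$. Proposition \ref{nogoh} and Lemma \ref{goh} give the following.
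\begin{itemize}
\item[(b)] If a word of positive length with values in $\rho\Omega$ steers $x$ to $y$, and $\rho'>\rho$, then every point near $x$ can be steered to every point near $y$ with values in $\rho'\Omega$.
\end{itemize}
Here, if the trajectory is constant, we first replace the word by a constant $c\in\rho\Omega$ with $X^c(x)=0$. Every point of $\overline{\CC_1}$ lies on a complete trajectory in $\overline{\CC_1}$, so (b) gives $\overline{\CC_1}\subset\inner\CC_2$.

For $x,y\in\overline{\CC_1}$ we can thus steer $y$ to $x_0$, and $x_0$ to $x$, by words that are rich for the range $\rho_2\Omega$. Correcting them realizes all differentials in a ball around some $B_0:T_yM\to T_xM$. By compactness, the radius $r$ of this ball and a bound $R$ for $\|B_0\|$ can be chosen uniformly in $x,y$ and in the systems near $\Sigma$. Using (a) and orthonormal frames, we obtain:
\begin{itemize}
\item[(c)] For all systems near $\Sigma$, the differential along any trajectory with range $\rho_2\Omega$ and endpoints in $\overline{\CC_1}$ is $\kappa$-closable, with fixed constants $r,R$.
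\end{itemize}
We will prove that $L_1=L(\CC_1)$, the lift for the range $\rho_1\Omega$, is uniformly hyperbolic.

{\em Step 3: constant trajectories.} Let $\EC\subset L_1$ be the compact invariant set of pairs whose trajectory is constant. Choose vector fields $Y_x$, $x\in M$, forming a bounded set in $C^\infty$, with $Y_x(x)=0$ and $(dY_x)_x=I$. If $(u,x)\in\EC$, replacing $X_0$ by $X_0\pm\delta Y_x$ preserves the trajectory and multiplies $\Psi_t(u,x)$ by $\rme^{\pm\delta t}$. For a small fixed $\delta>0$, (c) and Lemma \ref{matrices}.1 give the hypotheses of Theorem \ref{criteria}.1. So $\EC$ is uniformly hyperbolic with unstable dimension $\kappa$.

{\em Step 4: Lyapunov exponents.} Let $z=(u,x)\in L_1$ have a nonconstant trajectory on $[-1,0]$. By Proposition \ref{nogoh}.1 and Lemma \ref{goh}, there is a uniformly small $v_0$ such that $u+v_0$ is regular on $[-1,0]$ for the lift to $FM$ and has the same endpoint there. Choose bounded functions $v_1,v_2,\ldots$, finitely many, for which the endpoint of $u+v_0+\sum\tau_iv_i$ is a local diffeomorphism of $\tau$. This map of $\tau$ depends continuously on $z$ in the $C^1$ topology. Hence there are a neighborhood $U$ of $z$ in $L_1$ and $r'>0$ such that:
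\begin{itemize}
\item[(d)] For every point of $U$ and every $B'$ with $\|B'-I\|\leq r'$, the control on $[-1,0]$ can be changed within $\rho_2\Omega$ so that the endpoints are kept and the differential is multiplied on the left by $B'$.
\end{itemize}
An ergodic measure on $L_1$ that is not carried by $\EC$ gives positive mass to one such $U$. For a typical orbit and large $t$, the interval $[0,t]$ then contains at least $\beta t$ disjoint unit intervals to which (d) applies, where $\beta>0$. Take $B'=\rme^{\pm\varepsilon}I$ on all of them. By (c) and Lemma \ref{matrices}.1, $\sigma_\kappa(\Psi_t)\geq c\,\rme^{\varepsilon\beta t}$ and $\sigma_{\kappa+1}(\Psi_t)\leq c^{-1}\rme^{-\varepsilon\beta t}$ along this orbit. Together with Step 3, this shows that every ergodic measure on $L_1$ has $\kappa$ positive and $n-\kappa$ negative exponents.

{\em Step 5: bounded solutions.} Suppose that $v(t)=\Psi_t(z)v$ is nonzero and bounded on $\R$, with $z\in L_1$. Then $z\notin\EC$, so after a time shift (d) holds at $z$. For $s,t\geq1$, apply Lemma \ref{matrices}.2 to the differentials over $[-s,0]$ and $[0,t]$, with radius $\min(r,r')$. Its hypothesis holds by (a), (d) and the closing words of Step 2. We get
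\[
|v(-s)|+|v(t)|\geq c|v|\qquad\mbox{for all }s,t\geq1.
\]
So $|v(\cdot)|$ is bounded away from zero on a half-line. The corresponding limit set of the linearized flow is compact and misses the zero section. An ergodic measure on it projects to an ergodic measure on $L_1$ with a zero exponent, contradicting Step 4. By Theorem \ref{criteria}.2 and Step 4, $L_1$ is uniformly hyperbolic, and so is its subset $L(\CC)$.

{\em Step 6: the graph property.} We use the continuation argument of \cite{Ka}. Let $L_2=\{(u,x)\in L_1:u\in\UC\}$. By (b), its trajectories stay in a compact subset of $\inner\CC_1$. By hyperbolicity and the implicit function theorem in the space of bounded functions, each of them has a unique uniformly close continuation when $u$ is changed slightly in the $L^\infty$ norm, with uniform constants. This continuation stays in $\inner\CC_1$. The cardinality of the fibers of $L_2\to\UC$ is therefore locally constant in norm, and so constant on the convex set $\UC$. It equals one by Proposition \ref{unique}, applied to $\CC_1$. Since $L(\CC)\subset L_2$ projects onto $\UC$, we have $L(\CC)=L_2$, and the projection is a continuous bijection of compact spaces.
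\end{proof}

We now collect these results.

\begin{theorem}\label{main}
Let $\CC$ be a bounded control set with nonempty interior of an interpolating system with $m\geq1$ inputs. Exactly one of the following holds.
\begin{enumerate}
\item $\CC$ has constant index. In this case a residual set of controls have exactly one complete trajectory in $\overline\CC$.
\item There are hyperbolic loops of different indices at points of $\inner\CC$. In this case $\CC$ is rigid, and the submersion $p$ is a diffeomorphism whenever the second system is also interpolating.
\end{enumerate}
If $M$ is compact, a generic system is interpolating. If in addition $m\geq2$, then for all systems in the residual set $\RC$, alternative 1 is equivalent to each of the following: $\CC$ is uniformly hyperbolic; the control flow on $L(\CC)$ is conjugate to the shift; $\CC$ is not rigid.
\end{theorem}

\begin{proof}
A hyperbolic fixed point persists, with its index, when its word is approximated by rich words. So the alternatives exclude each other, and by Lemma \ref{folds} one of them holds. Their conclusions are Propositions \ref{unique} and \ref{rigid}, and genericity is Proposition \ref{generic}.

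Let $\Sigma\in\RC$. In case 1, Proposition \ref{hyperbolic} gives uniform hyperbolicity and a conjugacy with the shift. Such a conjugacy excludes rigidity, since there is no submersion from a point onto $\inner\CC$. In case 2 the set is rigid, so there is no such conjugacy, and the existence of folds excludes uniform hyperbolicity.
\end{proof}

\subsection{Consequences of the main result}

The first consequence is that the reduction of \cite{AD} has no analogue, with a nontrivial center, for interpolating systems.

\begin{corollary}
Let $\CC$ be a control set of an interpolating system. Suppose that $L(\CC)$ is homeomorphic over $\UC$ to $\UC\times N$, where $N$ has more than one point. Then its flow is not conjugate to the flow on any control set of a strongly accessible system of smaller dimension. Moreover, for two controllable interpolating systems on compact manifolds of positive dimension, every conjugacy $\UC\times M'\to\UC\times M$ equals $\mathrm{id}\times p$ for a smooth diffeomorphism $p$.
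\end{corollary}

\begin{proof}
In both situations every control has more than one complete trajectory in $\overline\CC$, so alternative 2 of Theorem \ref{main} holds.
\end{proof}

On a compact manifold, call a control set $\CC$ of $\Sigma$ {\bf structurally stable} if every system in some $C^\infty$ neighborhood of $\Sigma$ has a control set whose lift is conjugate to $L(\CC)$.

\begin{theorem}\label{stability}
Let $M$ be compact and $m\geq2$.
\begin{enumerate}
\item For any system, the flow on a structurally stable control set is conjugate to the shift.
\item For $\Sigma\in\RC$, a control set is structurally stable if and only if it is uniformly hyperbolic.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Proposition \ref{generic} on the disjoint union $M\sqcup M$, there are $\Sigma',\Sigma''\in\RC$ arbitrarily close to $\Sigma$ that together form an interpolating system on $M\sqcup M$. Both have a lift conjugate to $L(\CC)$. If this flow is not conjugate to the shift, Theorem \ref{main} gives a diffeomorphism $p$ between open sets that relates their vector fields. Then $X'_a(x)=0$ implies $X''_a(p(x))=0$ for all $a\in\ff$, which contradicts interpolation.

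2. One implication follows from item 1 and Theorem \ref{main}. Let $\CC$ be uniformly hyperbolic, and use the notation of the proof of Proposition \ref{hyperbolic}. A system $\tilde\Sigma$ near $\Sigma$ has a rich loop at $x_0$. Correcting it, we steer $x_0$ to and from all nearby points, so $x_0$ is interior to a control set $\tilde\CC$.

The pairs of endpoints of trajectories of $\Sigma$ with duration in $[1,2]$ form a compact set. By (b), all pairs in a neighborhood of it are joined by $\Sigma$ with range $\rho_1\Omega$. For $\tilde\Sigma$ close to $\Sigma$, the same therefore holds for the endpoints of any trajectory of $\tilde\Sigma$ of duration at least $1$. Hence $\inner\tilde\CC\subset\CC_1$.

As $\tilde\Sigma\to\Sigma$, the sets $L(\tilde\CC)$ can thus accumulate only on $L_2=L(\CC)$, which is the graph of a continuous map. So each trajectory in $L(\tilde\CC)$ is uniformly close to the trajectory in $L(\CC)$ with the same control. Since exponential dichotomies persist under small perturbations, there is at most one such trajectory for each control, and the periodic ones are hyperbolic. By Lemma \ref{loops}.4 and the density of rich periodic controls, $L(\tilde\CC)\to\UC$ is also onto. Both flows are therefore conjugate to the shift.
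\end{proof}

We end with the linear systems of \cite{AD}. They are not interpolating, but the conclusion of Step 2 in Proposition \ref{rigid} can be reached in another way. Here $M=G$ is a connected Lie group, the flow $\varphi_t$ of $X_0$ consists of automorphisms, and $X_1,\ldots,X_m$ are right invariant. Then
\begin{equation}\label{linear}
\phi_{t,u}(xg)=\phi_{t,u}(x)\varphi_t(g).
\end{equation}
Let $\fg=\fg^+\oplus\fg^0\oplus\fg^-$ be the decomposition into unstable, central and stable subalgebras for $(d\varphi_t)_e$, and let $G^+,G^0,G^-$ be the corresponding connected subgroups. Suppose that $\CC$ is a bounded control set with $e\in\inner\CC$. We use the following facts from \cite{AD}. The group $G^0$ is compact, and each fiber of $L(\CC)\to\UC$ is a coset $x(u)G^0$. If $G^+G^-$ is a subgroup, the flow on $L(\CC)$ is conjugate to that of a linear system on $G^0$. Finally, a connected Lie group whose flow of automorphisms has trivial central subalgebra is the product of its unstable and stable subgroups.

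\begin{theorem}\label{converse}
Let a linear system on a connected Lie group have a bounded control set $\CC$ with $e\in\inner\CC$. The flow on $L(\CC)$ is conjugate to the control flow on $\UC\times N$ of some control-affine system on a compact manifold $N$ if and only if $G^+G^-$ is a subgroup.
\end{theorem}

\begin{proof}
Only necessity has to be proved. The fields $X_a$, $a\in\ff$, form a $\varphi$-invariant subalgebra of $\fg$, whose connected subgroup contains all points reachable from $e$. Since $e\in\inner\CC$, the system is strongly accessible.

Let $H(u,x)=(u,h(u,x))$ be a conjugacy onto $\UC\times N$. On the compact connected group $G^0$, the automorphisms $\varphi_t$ are inner and so preserve a bi-invariant metric. By (\ref{linear}), two distinct points in one fiber of $L(\CC)$ are never asymptotic, in either time direction. By uniform continuity of $H^{-1}$, the same holds for two distinct trajectories in $N$ with the same control.

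Let $(u,x),(v,x)\in L(\CC)$, and let $w$ equal $u$ in negative time and $v$ in positive time. Then $(w,x)\in L(\CC)$ is forward asymptotic to $(v,x)$. So the $v$-trajectories of $h(w,x)$ and $h(v,x)$ are forward asymptotic, and these points coincide. Likewise $h(w,x)=h(u,x)$. Thus $h(u,x)=p(x)$. As in Step 3 of Proposition \ref{rigid}, $p$ is smooth on $\inner\CC$ and maps trajectories there to trajectories.

Take a loop $w$ at $x\in\inner\CC$, and $g=\exp Y$ with $Y\in\fg^-$ small. By (\ref{linear}), the forward $w^\infty$-trajectory of $xg$ stays in $\inner\CC$ and is asymptotic to that of $x$. Hence $p(xg)=p(x)$. Reversing time gives the same for $Y\in\fg^+$. So $dp$ annihilates the left invariant fields of $\fg^+\oplus\fg^-$, and those of the subalgebra $\mathfrak h$ they generate. On the other hand, $p$ is injective on $G^0$, the fiber over $u=0$. Therefore $\mathfrak h\cap\fg^0=0$, which forces $\mathfrak h=\fg^+\oplus\fg^-$. The connected subgroup with this Lie algebra is $\varphi$-invariant with trivial central subalgebra, so it equals $G^+G^-$.
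\end{proof}

The hypothesis can fail. Take the quotient of the three-dimensional Heisenberg group by a nontrivial discrete central subgroup, with the drift given by the derivation $\operatorname{diag}(1,-1,0)$ and three independent control fields. The lift is then homeomorphic to $\UC\times S^1$, but its flow is not conjugate to that of any control-affine system on the circle.

\begin{remark}
Kawan's theorem \cite{Ka} derives the graph property of the lift from uniform hyperbolicity. Theorem \ref{main} shows that, for generic systems with $m\geq2$ on a compact manifold, the two properties of a control set are equivalent. The restriction $m\geq2$ enters only through Proposition \ref{nogoh}. For $m=1$ we have proved both alternatives of Theorem \ref{main}, but not that the first one generically implies uniform hyperbolicity. Conjugacies that also transform the control functions, such as those induced by feedback, are not covered by our results.
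\end{remark}

\end{document}
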